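# Norm convergence of total generalised variation denoising and consistency of parameter learning with a total variation cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study parameter learning for TV, ICTV and TGV² denoising when the cost is the total variation of the reconstruction error. For planar images with countably many $C^2$ edges, and noise of amplitude $\delta\to0$, we compute the limit of the worst-case cost under an explicit parameter rule. For TGV² the limit is zero, so the reconstructions converge in the norm of BV. On piecewise smooth images the rate is $\delta^{1/2}$, which no method can improve. For ICTV the limit is twice the $L^1$ distance from the approximate gradient of the image to the space of gradient fields. This distance is positive as soon as the contrast varies along an edge. For generic continuous noise it bounds the cost from below for all parameters and at every noise level. We thereby determine, for each of the three regularisers, the images of this class on which learning is consistent.

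## 1. Introduction

In this paper we ask which images can be recovered in the norm of BV by first- and second-order total variation denoising with optimal parameters. Given a clean image $f_0$ on $\Omega\subset\mathbb R^2$ and a noisy version $f=f_0+\eta$, bilevel learning selects the parameters by solving

$$
\min_{\alpha,\beta>0}F(u_{\alpha,\beta})\quad\text{subject to}\quad u_{\alpha,\beta}=\operatorname*{arg\,min}_u\ \tfrac12\|u-f\|_{L^2}^2+R_{\alpha,\beta}(u). \tag{1.1}
$$

Here $R_{\alpha,\beta}$ is the total variation TV [24], the infimal convolution ICTV [14], or the total generalised variation TGV² [8]. De los Reyes, Schönlieb and Valkonen [16] introduced, in Huberised form, the cost

$$
F(u)=|D(u-f_0)|(\Omega), \tag{1.2}
$$

and used it to compare the three regularisers. In their experiments ICTV was slightly ahead on average. On images with large smooth regions, however, it showed staircasing that TGV² avoided; see also [5, 8]. The analysis of (1.1) has concentrated on existence, optimality conditions and positivity of the parameters [15, 16, 17]. It does not tell us whether the cost (1.2) can be made small, or how this depends on the regulariser.

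The usual convergence theory does not answer these questions either. It gives weak* convergence and convergence of the values of the regulariser [1, 7], rates in Bregman distances [10], and Hausdorff convergence of TV level lines [12, 18]. Limits of TGV² in its parameters are studied in [22]. These notions tolerate a slightly displaced edge, or a fine staircase in place of a ramp, and each of these errors has a cost (1.2) of order one. Norm convergence does follow for TV with exact one-dimensional data, from the inequality $|Du|\le|Df|$ [9]. To our knowledge it has not been established for TGV² with noisy data.

Results on jump sets [11, 25, 26, 13] bound the jumps of the reconstruction from above, and these works do not cover unsmoothed TGV². We need a bound in the opposite direction: every edge must stay exactly in place and keep nearly all of its height.

Our main result is the following. Let $f_0\in BV\cap L^\infty$ have a derivative whose singular part is carried by countably many $C^2$ arcs, and let $\nabla f_0$ be the density of the absolutely continuous part. With $\alpha=\delta^{3/2}$ and $\beta=\delta^2$,

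$$
\lim_{\delta\to0}\ \sup_{\|\eta\|_\infty\le\delta}F(u_{\alpha,\beta})=
\begin{cases}
2\,\|\nabla f_0\|_{L^1}&\text{for TV},\\[2pt]
2\inf_{v\in W^{1,1}}\|\nabla f_0-\nabla v\|_{L^1}&\text{for ICTV},\\[2pt]
0&\text{for TGV}^2.
\end{cases} \tag{1.3}
$$

No choice of parameters, even one made with knowledge of $f_0$ and $\eta$, brings the worst-case cost below half of these values. For piecewise smooth images, which may have corners and junctions, TGV² converges at the minimax rate $\delta^{1/2}$.

The upper bounds rest on a variation that slides the reconstruction towards an edge from one side. Mixing a minimiser with a displaced copy of itself is an idea of Valkonen [25], developed by Chambolle and Łasica [13]. We add a corrector that makes only the symmetrised gradient of the auxiliary field appear. This allows us to treat TGV² without smoothing it and without assuming bounded solutions.

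The lower bounds need a noise that produces staircasing for all parameters and all BV images at once, because the second-order component of an ICTV solution is not known in advance. Staircasing almost everywhere is classical in one dimension [23, 9], and flat zones at extrema in higher dimensions are studied in [19]. Our construction is in the spirit of the destruction of invariant circles and minimal foliations by small perturbations [21, 4].

**Outline of the paper.** Section 2 states the problem and provides an interpolation inequality. In Section 3 we estimate the traces of the error on an edge. Norm convergence and the optimal rate follow in Section 4. The staircasing result is proved in Section 5. In Section 6 we derive (1.3) and compare the regularisers.

## 2. Problem statement and preliminary analysis

### 2.1. Formal statement

Let $\Omega\subset\mathbb R^2$ be a bounded, connected Lipschitz domain. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ for the norms of $L^2$, $L^1$ and $L^\infty$, and $\|\mu\|_{\mathcal M}=|\mu|(\Omega)$ for measures. For $u\in BV(\Omega)$ we write $Du=\nabla u\,dx+D^su$. Slicing, one-sided traces and the coarea formula are used as in [3, Chapter 3].

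The space $BD(\Omega)$ consists of the fields $w\in L^1(\Omega;\mathbb R^2)$ whose symmetrised gradient $Ew$ is a finite measure. We use two standard facts [6]. First,

$$
\|w\|+\|w\|_{L^1(\partial\Omega)}\le C\big(\|w\|_1+\|Ew\|_{\mathcal M}\big). \tag{2.1}
$$

Second, for each square $Q\subset\Omega$ of side $\varepsilon$ there is an affine field $a$ with $\|w-a\|_{L^1(Q)}\le C\varepsilon|Ew|(Q)$.

All three denoising models minimise

$$
J(u,w)=\tfrac12\|u-f\|^2+\alpha\|Du-w\|_{\mathcal M}+\beta\|Ew\|_{\mathcal M} \tag{2.2}
$$

over $BV(\Omega)\times\mathcal W_R$, where

$$
\mathcal W_{\rm TV}=\{0\},\qquad \mathcal W_{\rm ICTV}=\{\nabla v:\ v\in W^{1,1},\ \nabla v\in BV\},\qquad \mathcal W_{\rm TGV}=BD(\Omega).
$$

For $\alpha,\beta>0$ a minimiser $(u,w)$ exists, and $u=u_{\alpha,\beta}(f)$ is unique [7]. Our statements hold for any optimal $w$. We do not add the elliptic regularisation of [16], since it forces $u\in H^1$ and hence $F(u)\ge\|D^sf_0\|_{\mathcal M}$. Throughout,

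$$
f=f_0+\eta,\qquad \|\eta\|_\infty\le\delta\le1,\qquad e=u-f_0,\qquad \lambda=\beta/\alpha .
$$

**Definition 2.1.** An *arc* is the image of a compact interval under an injective $C^2$ map into $\mathbb R^2$ with non-vanishing derivative. The class $\mathcal A$ consists of all $f_0\in BV(\Omega)\cap L^\infty(\Omega)$ such that $D^sf_0$ is concentrated on countably many arcs. The *defect* of $f_0$ for the regulariser $R$ is

$$
d_R(f_0)=\inf_{w\in\mathcal W_R}\|\nabla f_0-w\|_1 .
$$

The arcs may cross and may be dense in $\Omega$, and $\nabla f_0$ need only be integrable. Since smooth fields are dense in $L^1$, we always have $d_{\rm TGV}(f_0)=0$.

**Definition 2.2.** A parameter rule $\delta\mapsto(\alpha,\beta)$ is *admissible* if

$$
\delta^2/\alpha\to0,\qquad\lambda\to0,\qquad\alpha/\lambda^2\to0\qquad\text{as }\delta\to0 .
$$

The rule $\alpha=\delta^{3/2}$, $\beta=\delta^2$ is admissible.

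### 2.2. An interpolation inequality

The constant one in front of the first term on the right of the next inequality is what produces the exact value in (1.3).

**Lemma 2.1.** *There are $C,\varepsilon_0>0$, depending only on $\Omega$, such that for all $\varphi\in BV(\Omega)$, $w\in BD(\Omega)$ and $0<\varepsilon\le\varepsilon_0$,*

$$
(1-C\varepsilon)\|w\|_1\le\|D\varphi-w\|_{\mathcal M}+C\varepsilon\|Ew\|_{\mathcal M}+C\varepsilon^{-1}\|\varphi\|_1 .
$$

*Proof.* Let $\rho_\varepsilon$ be a standard radial mollifier and $\Omega'=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>4\varepsilon\}$. Take a grid of squares of side $\varepsilon$. If a square $Q$ meets $\Omega'$, the concentric square $3Q$ lies in $\Omega$. Convolution with $\rho_\varepsilon$ reproduces affine fields, so

$$
\|w-w*\rho_\varepsilon\|_{L^1(Q)}\le C\varepsilon|Ew|(3Q).
$$

On $\Omega'$ we also have $w*\rho_\varepsilon=\varphi*\nabla\rho_\varepsilon-(D\varphi-w)*\rho_\varepsilon$. Hence $\|w\|_{L^1(\Omega')}$ is bounded by the right-hand side of the claim.

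In each of finitely many boundary charts, $\Omega\setminus\Omega'$ is swept out by translates of the boundary graph by at most $C\varepsilon$. The trace inequality in (2.1), applied to translates of one fixed Lipschitz subdomain, holds on these graphs with a common constant. Integrating over the translates gives $\|w\|_{L^1(\Omega\setminus\Omega')}\le C\varepsilon(\|w\|_1+\|Ew\|_{\mathcal M})$. ∎

## 3. Stability of edges

In this section we bound the one-sided traces of $e$ on an arc $\Gamma$. We only use that $u$ minimises $J(\cdot,w)$ for a fixed $w\in BD(\Omega)$, so the three models are treated together.

Let $c(s)$, $0\le s\le|\Gamma|$, parametrise $\Gamma$ by arc length, with unit normal $n(s)$ and curvature $\kappa(s)$. For small $r_\Gamma$, the map $(s,r)\mapsto c(s)+rn(s)$ is a $C^1$ diffeomorphism from $(0,|\Gamma|)\times(-r_\Gamma,r_\Gamma)$ onto an open set $U$, with Jacobian $j=1-r\kappa(s)\in[\frac12,2]$. On $U$ we set

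$$
\nu=n(s),\qquad \Phi_t(x)=x+t\nu(x),\qquad U^+=\{r>0\},\qquad S_t=\{0<r<t\}.
$$

The field $\nu$ is $C^1$ with bounded derivative, and $\nu\circ\Phi_t=\nu$.

Fix $\psi\in C^1_c(U\cap\Omega)$ with $0\le\psi\le1$, and let $L=1+\|\nabla\psi\|_\infty$. Let $V$ be open with $\operatorname{supp}\psi\subset V\Subset U\cap\Omega$, and take $0<t<\min\{1,\operatorname{dist}(\operatorname{supp}\psi,\partial V)\}$. Constants $C$ in this section depend only on $\Gamma$ and $\|f_0\|_\infty$. In particular they do not depend on $\psi$.

Since $|\partial_r(\psi j)|\le CL$, the substitution $r\mapsto r-t$ gives, for $a\in L^1(V)$,

$$
\Big|\int_{U^+}\psi\,(a\circ\Phi_t-a)+\int_{S_t}\psi a\Big|\le CtL\|a\|_{L^1(V)} . \tag{3.1}
$$

Applying this to $|a|$, we obtain

$$
\int_{S_t}\psi|a|\le\int_{U^+}\psi\,|a\circ\Phi_t-a|+CtL\|a\|_{L^1(V)} . \tag{3.2}
$$

The first term on the right of (3.2) is at most $Ct\|\nu\cdot\nabla a\|_{L^1(V)}$ if $a$ is $C^1$. By mollification, it is at most $Ct\|Da\|_{\mathcal M}$ if $a\in BV(\Omega)$.

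### 3.1. A one-sided variation

For $u\in BV(\Omega)$ and $w\in BD(\Omega)$ define

$$
G_t=\int_0^t(w\cdot\nu)\circ\Phi_\tau\,d\tau,\qquad \varphi_t=u\circ\Phi_t-u+G_t,\qquad u_t=u+\psi\varphi_t\chi_{U^+},
$$

and set $B=\|Du\|_{\mathcal M}+\|w\|_1$. Without the corrector $G_t$, the proof below would require the full gradient of $w$, which $Ew$ does not control.

**Lemma 3.1.** *We have $u_t\in BV(\Omega)$, $\|u_t-u\|_1\le CtB$, and*

$$
\|Du_t-w\|_{\mathcal M}\le\|Du-w\|_{\mathcal M}+Ct\big(LB+\|Ew\|_{\mathcal M}\big).
$$

*Proof.* Suppose first that $u$ and $w$ are smooth on $\overline V$, and take all norms over $V$. Put $z=\nabla u-w$ and $b=\nu\cdot z+2\nu\cdot w$. Then $\varphi_t=\int_0^tb\circ\Phi_\tau\,d\tau$, so $\|\varphi_t\|_{L^1(\operatorname{supp}\psi)}\le CtB$.

For a vector field $X$ write $\Phi_\tau^*X=(D\Phi_\tau)^T(X\circ\Phi_\tau)$. As $\Phi_\tau$ is the flow of $\nu$,

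$$
\frac{d}{d\tau}\Phi_\tau^*w=\Phi_\tau^*\big(Dw\,\nu+D\nu^Tw\big),\qquad \nabla G_t=\int_0^t\Phi_\tau^*\big(Dw^T\nu+D\nu^Tw\big)\,d\tau .
$$

Moreover $z+\nabla\varphi_t=\Phi_t^*z+(\Phi_t^*w-w)+\nabla G_t$. The antisymmetric part of $Dw$ therefore cancels, and

$$
z+\nabla\varphi_t=\Phi_t^*z+2\int_0^t\Phi_\tau^*\big(Ew\,\nu+D\nu^Tw\big)\,d\tau . \tag{3.3}
$$

In $U^+$ we have $\nabla u_t-w=(1-\psi)z+\psi(z+\nabla\varphi_t)+\varphi_t\nabla\psi$. We use (3.3), the bound $|\Phi_t^*z|\le(1+Ct)|z|\circ\Phi_t$, and (3.1) with $a=|z|$. This gives

$$
\int_{U^+\cap V}\big(|\nabla u_t-w|-|z|\big)\le-\int_{S_t}\psi|z|+Ct\big(LB+\|Ew\|_{\mathcal M}\big). \tag{3.4}
$$

The function $u_t$ also has a jump on $\Gamma$, of mass

$$
\int_\Gamma\psi|\varphi_t|\,d\mathcal H^1\le\int_{S_t}\psi|b|+CtLB\le\int_{S_t}\psi|z|+2\int_{S_t}\psi|w\cdot\nu|+CtLB . \tag{3.5}
$$

Since $\nu\cdot\nabla(w\cdot\nu)=\nu\cdot Ew\,\nu$, inequality (3.2) bounds the integral of $\psi|w\cdot\nu|$ by $Ct(\|Ew\|_{\mathcal M}+LB)$. When (3.4) and (3.5) are added, the integrals of $\psi|z|$ cancel. This proves the claim on $V$ in the smooth case.

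In general, choose $V$ with $|Du-w|(\partial V)=0$, and mollify $u$ and $w$ with the same kernel to get $u^k,w^k$. Then $u^k_t\to u_t$ and $w^k\to w$ in $L^1(V)$, and $\int_V|\nabla u^k-w^k|\to|Du-w|(V)$. The other norms over $V$ are bounded by those of $u,w$ over $\Omega$. The claim follows by lower semicontinuity, since $u_t=u$ outside $\operatorname{supp}\psi$. ∎

### 3.2. The trace estimate

The next lemma takes the place of a maximum principle.

**Lemma 3.2.** *Let $u$ minimise $J(\cdot,w)$ and let $M=\|f_0\|_\infty+1$. Let $\bar u$ be the truncation of $u$ to $[-M,M]$, and $\hat u=u-\bar u$. Then*

$$
\|\hat u\|_1\le\|e\|^2,\qquad\|D\hat u\|_{\mathcal M}\le2\|e\|\,\|w\| .
$$

*Proof.* On $P=\{|u|>M\}$ we have $|e|>1$ and $|\hat u|\le|e|$. This gives the first bound, and also $|P|\le\|e\|^2$.

By the coarea formula, $|Du|=|D\bar u|+|D\hat u|$ as measures. Also $\nabla\hat u=\chi_P\nabla u$ almost everywhere. Treating the singular and absolutely continuous parts separately, we find

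$$
\|Du-w\|_{\mathcal M}\ge\|D\bar u-w\|_{\mathcal M}+\|D\hat u\|_{\mathcal M}-2\int_P|w| .
$$

Since $|f|\le M$, truncation does not increase the fidelity term. Minimality thus gives $\|Du-w\|_{\mathcal M}\le\|D\bar u-w\|_{\mathcal M}$, and so $\|D\hat u\|_{\mathcal M}\le2|P|^{1/2}\|w\|$. ∎

**Theorem 3.1.** *Let $f_0\in BV(\Omega)\cap L^\infty(\Omega)$ and $w\in BD(\Omega)$, and let $u$ minimise $J(\cdot,w)$. Then the one-sided traces $e^\pm$ of $e$ on $\Gamma$ satisfy*

$$
\begin{aligned}
\int_\Gamma\psi|e^\pm|^2\,d\mathcal H^1\le C\Big[&(\delta+\alpha L)B+\alpha\|Ew\|_{\mathcal M}+L\|e\|^2+\|e\|\,\|w\|\\
&+\int_\Omega\min\{|e|,1\}\,|\nabla f_0|+|D^sf_0|(\operatorname{supp}\psi\setminus\Gamma)\Big].
\end{aligned} \tag{3.6}
$$

*Proof.* By symmetry it suffices to treat $e^+$. Minimality and convexity give

$$
\int_\Omega(\eta-e)(u_t-u)\le\alpha\big(\|Du_t-w\|_{\mathcal M}-\|Du-w\|_{\mathcal M}\big).
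$$

We insert $\varphi_t=(e\circ\Phi_t-e)+(f_0\circ\Phi_t-f_0)+G_t$. Lemma 3.1 and $\|\psi G_t\|\le Ct\|w\|$ yield

$$
\int_{U^+}\psi\,e\,(e-e\circ\Phi_t)\le Ct\big[(\delta+\alpha L)B+\alpha\|Ew\|_{\mathcal M}+\|e\|\,\|w\|\big]+I_t, \tag{3.7}
$$

where $I_t=\int_{U^+}\psi\,e\,(f_0\circ\Phi_t-f_0)$. By $x(x-x')\ge\frac12(x^2-x'^2)$ and (3.1), the left-hand side of (3.7) is at least

$$
\tfrac12\int_{S_t}\psi e^2-CtL\|e\|^2 .
$$

To estimate $I_t$, split $e=(\bar u-f_0)+\hat u$. For the second part we write

$$
\hat u\,(f_0\circ\Phi_t-f_0)=\big[(\hat uf_0)\circ\Phi_t-\hat uf_0\big]-(\hat u\circ\Phi_t-\hat u)\,f_0\circ\Phi_t .
$$

By (3.1), (3.2) and Lemma 3.2, its contribution to $I_t$ is at most

$$
Ct\big(\|D\hat u\|_{\mathcal M}+L\|\hat u\|_1\big)\le Ct\big(\|e\|\,\|w\|+L\|e\|^2\big).
$$

For the first part we have $|\bar u-f_0|\le2M\min\{|e|,1\}$. Slicing along the normal lines gives

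$$
|f_0\circ\Phi_t-f_0|\le\int_0^t|\nabla f_0|\circ\Phi_\tau\,d\tau+\sigma_t,\qquad\int_{U^+}\psi\sigma_t\le Ct\,|D^sf_0|(K_t\cap U^+).
$$

Here $\sigma_t(s,r)$ is the singular variation of $f_0(s,\cdot)$ on $(r,r+t)$, and $K_t$ is the closed $t$-neighbourhood of $\operatorname{supp}\psi$. As $t\to0$, the averages $t^{-1}\int_0^t|\nabla f_0|\circ\Phi_\tau\,d\tau$ converge to $|\nabla f_0|$ in $L^1(\operatorname{supp}\psi)$, and $K_t$ decreases to $\operatorname{supp}\psi$. After division by $t$, the upper limit of this contribution is thus bounded by the last two terms of (3.6).

Finally, $e(s,r)\to e^+(s)$ as $r\downarrow0$ for almost every $s$. Fatou's lemma gives

$$
\liminf_{t\to0}\frac1t\int_{S_t}\psi e^2\ge\int_\Gamma\psi|e^+|^2\,d\mathcal H^1 .
$$

Dividing (3.7) by $t$ and letting $t\to0$ completes the proof. ∎

## 4. Convergence in the norm of BV

We decompose the error as

$$
De=\mu+(w-\nabla f_0),\qquad \mu:=Du-w-D^sf_0 . \tag{4.1}
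$$

Two inequalities will be used in both proofs of this section. First, $J(u,w)\le J(f_0,w_0)$ gives, for every $w_0\in\mathcal W_R$,

$$
\frac{\|u-f\|^2}{2\alpha}+\|Du-w\|_{\mathcal M}+\lambda\|Ew\|_{\mathcal M}\le\|D^sf_0\|_{\mathcal M}+\|\nabla f_0-w_0\|_1+\lambda\|Ew_0\|_{\mathcal M}+\frac{|\Omega|\delta^2}{2\alpha}. \tag{4.2}
$$

Second, let $\Sigma\subset\Omega$ be compact and of zero area. On $\Sigma$ we have $\mu=De$ and $|Du-w|(\Sigma)\ge|D^sf_0|(\Sigma)-|De|(\Sigma)$. Off $\Sigma$ we use $|\mu|\le|Du-w|+|D^sf_0|$. Together these give

$$
\|\mu\|_{\mathcal M}\le\|Du-w\|_{\mathcal M}-\|D^sf_0\|_{\mathcal M}+2|De|(\Sigma)+2|D^sf_0|(\Omega\setminus\Sigma). \tag{4.3}
$$

### 4.1. General images

**Theorem 4.1.** *Let $f_0\in\mathcal A$, let $R$ be any of the three regularisers, and use an admissible parameter rule. Then, as $\delta\to0$ and uniformly over $\|\eta\|_\infty\le\delta$, we have $\|e\|\to0$ and*

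$$
\|\mu\|_{\mathcal M}\le d_R(f_0)+o(1),\qquad\|w-\nabla f_0\|_1\le\|\mu\|_{\mathcal M}+o(1). \tag{4.4}
$$

*Consequently $F(u)\le2d_R(f_0)+o(1)$. In particular, for TGV²,*

$$
\|u-f_0\|_{BV}\to0,\qquad\|w-\nabla f_0\|_1\to0,\qquad\|(Du-w)-D^sf_0\|_{\mathcal M}\to0 .
$$

*Proof.* We argue along an arbitrary sequence $\delta\to0$ with arbitrary noises.

*Step 1: a priori bounds.* Inequality (4.2) with $w_0=0$ gives

$$
\|e\|=O(\sqrt\alpha),\qquad\|Du-w\|_{\mathcal M}=O(1),\qquad\|Ew\|_{\mathcal M}=O(1/\lambda).
$$

Set $\varepsilon=\alpha^{1/4}\lambda^{1/2}$. Since $\alpha/\lambda^2\to0$,

$$
\varepsilon+\varepsilon\|Ew\|_{\mathcal M}+\varepsilon^{-1}\|e\|_1\to0 . \tag{4.5}
$$

The measures $De-w=(Du-w)-Df_0$ are bounded, so Lemma 2.1 gives $\|w\|_1=O(1)$. Hence $B=O(1)$, and $\|w\|=O(1/\lambda)$ by (2.1).

*Step 2: the edges.* Let $\Gamma$ be an arc, and let $K\subset\Gamma\cap\Omega$ be compact and contain neither endpoint. Apply Theorem 3.1 with a fixed $\psi$ equal to one on $K$. By Step 1 the first four terms in (3.6) tend to zero; in particular $\|e\|\,\|w\|=O(\sqrt\alpha/\lambda)$. The fifth tends to zero by dominated convergence, as $e\to0$ in measure. Thus

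$$
\limsup\int_K|e^\pm|^2\,d\mathcal H^1\le C|D^sf_0|(\operatorname{supp}\psi\setminus\Gamma).
$$

The constant is independent of $\psi$, and the right-hand side tends to zero as $\operatorname{supp}\psi$ shrinks to $K$. Therefore

$$
|De|(K)=\int_K|e^+-e^-|\,d\mathcal H^1\to0 .
$$

Since $f_0\in\mathcal A$, a finite union $\Sigma$ of such sets makes $|D^sf_0|(\Omega\setminus\Sigma)$ arbitrarily small. By (4.2) we have $\limsup\|Du-w\|_{\mathcal M}\le\|D^sf_0\|_{\mathcal M}+d_R(f_0)$. The first inequality in (4.4) now follows from (4.3).

*Step 3: the gradient.* Let $X\in C_c^\infty(\Omega;\mathbb R^2)$. Then $De-(w-X)=\mu+X-\nabla f_0$. Lemma 2.1 and (4.5) give

$$
\|w-X\|_1\le\|\mu\|_{\mathcal M}+\|X-\nabla f_0\|_1+o(1).
$$

Approximating $\nabla f_0$ by $X$ in $L^1$ proves the second inequality in (4.4). The remaining claims follow from (4.1) and $d_{\rm TGV}(f_0)=0$. ∎

### 4.2. The optimal rate

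**Definition 4.1.** An image $f_0\in BV\cap L^\infty$ is *piecewise smooth* if $\nabla f_0\in BD(\Omega)$ and $D^sf_0$ is concentrated on finitely many arcs $\Gamma_i$ that satisfy, for some $\Lambda$ and all $r>0$,

$$
\mathcal H^1\big(\{x\in\Gamma_i\cap\Omega:\operatorname{dist}(x,Y_i)<r\}\big)\le\Lambda r .
$$

Here $Y_i$ is the union of $\partial\Omega$, the endpoints of $\Gamma_i$, and the other arcs.

This allows closed edges, as well as edges that meet each other or $\partial\Omega$ at positive angles.

**Theorem 4.2.** *Let $f_0$ be piecewise smooth, and let $u$ be the TGV² reconstruction with $\alpha=\delta^{3/2}$ and $\beta=\delta^2$. For $\delta\le\delta_0$ and all $\|\eta\|_\infty\le\delta$,*

$$
\|u-f_0\|\le C\delta,\qquad\|D(u-f_0)\|_{\mathcal M}\le C\delta^{1/2}.
$$

*The constants $C$ and $\delta_0$ depend only on $\Omega$, the arcs, and a bound for $\|f_0\|_\infty+\|\nabla f_0\|_{BD}$. No reconstruction method achieves $o(\delta^{1/2})$ in the second estimate with this uniformity.*

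*Proof.* We have $\lambda=\delta^{1/2}$ and $\alpha=\lambda^3$. Inequality (4.2) with $w_0=\nabla f_0$ gives $\|Du-w\|_{\mathcal M}\le C$, $\|Ew\|_{\mathcal M}\le C/\lambda$ and $\|e\|\le C\lambda^{3/2}$. Lemma 2.1 with $\varepsilon=\lambda$ then yields $B\le C$.

Define

$$
K_i=\{x\in\Gamma_i\cap\Omega:\operatorname{dist}(x,Y_i)\ge3\lambda\},\qquad \Sigma=\bigcup_iK_i,\qquad T=1+|De|(\Sigma)/\lambda .
$$

The jumps of $f_0$ are bounded, so $|D^sf_0|(\Omega\setminus\Sigma)\le C\lambda$. Combining (4.2) and (4.3), we get

$$
\frac{\|u-f\|^2}{2\lambda^3}+\|\mu\|_{\mathcal M}+\lambda\|Ew\|_{\mathcal M}\le C\lambda T .
$$

With (2.1) this implies

$$
\|e\|\le C\lambda^2T^{1/2},\qquad\|\mu\|_{\mathcal M}\le C\lambda T,\qquad\|Ew\|_{\mathcal M}+\|w\|\le CT. \tag{4.6}
$$

Choose $\psi_i$ equal to one on $K_i$, supported within distance $\lambda$ of $K_i$, and with $L\le C/\lambda$. For small $\lambda$ its support lies in $\Omega$ and in the tube around $\Gamma_i$, and it misses the other arcs. The last term of (3.6) therefore vanishes. The term before it is at most $\|e\|\,\|\nabla f_0\|\le C\|e\|$, by (2.1). Theorem 3.1, the Cauchy–Schwarz inequality and (4.6) now give

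$$
\lambda^2(T-1)^2=|De|(\Sigma)^2\le C\big[\lambda^2+\lambda^3T+\lambda^2T^{3/2}+\lambda^2T^{1/2}\big]\le C\lambda^2T^{3/2}.
$$

Hence $T\le C$, so that $\|e\|\le C\lambda^2$, $\|\mu\|_{\mathcal M}\le C\lambda$ and $\|Ew\|_{\mathcal M}\le C$. Lemma 2.1, applied to $e$ and $w-\nabla f_0$ with $\varepsilon=\lambda$, gives $\|w-\nabla f_0\|_1\le C\lambda$. The upper bounds follow from (4.1).

For the lower bound we use the classical two-point argument from numerical differentiation. The images $f_0\pm\delta\sin(x_1/\sqrt\delta)$ have the same edges as $f_0$ and satisfy the assumptions uniformly in $\delta$. Both are compatible with the datum $f=f_0$. For small $\delta$, their difference has total variation

$$
2\sqrt\delta\int_\Omega|\cos(x_1/\sqrt\delta)|\,dx\ge|\Omega|\sqrt\delta .
$$

Any reconstruction has an error of at least $|\Omega|\sqrt\delta/2$ for one of them. ∎

**Remark 4.1.** Independent Gaussian noise of variance $\sigma^2$ on $n$ pixels satisfies $\|\eta\|_\infty\le2\sigma\sqrt{\log n}$ with probability at least $1-2/n$. Theorems 4.1 and 4.2 therefore apply to it when $\sigma\sqrt{\log n}\to0$.

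## 5. Staircasing of TV and ICTV

We now show that, for generic noise, the first-order component of a TV or ICTV reconstruction has zero gradient almost everywhere. The noise will contain thin oscillating walls. Level lines that cross a wall at different phases are deflected by different amounts. Since they cannot cross each other, they must pass through a small part of each wall.

### 5.1. Level lines

Let $u$ be the TV reconstruction of a bounded datum $f$ with weight $\alpha$. We recall the following facts. The function $u$ is bounded. For almost every $t$, the set $\{u>t\}$ minimises

$$
E\mapsto\alpha\operatorname{Per}(E;\Omega)-\int_E(f-u). \tag{5.1}
$$

This follows from $f-u\in\alpha\,\partial\mathrm{TV}(u)$ and the coarea formula; see [12]. A minimiser of (5.1) is an almost minimiser of perimeter. In the plane, its boundary in $\Omega$ is therefore an embedded one-dimensional $C^1$ manifold, with the set locally on one side [20, Theorems 21.8 and 28.1]. By the first variation, its curvature is bounded by $\|f-u\|_\infty/\alpha$. We call these boundaries the *level lines* of $u$.

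A *box* is a rectangle $Q=(-\ell,\ell)\times(-3\ell,3\ell)\Subset\Omega$ in Cartesian coordinates $(s,y)$, with rational centre, rational $\ell$, and axes rotated by a multiple of $\pi/4$. There are countably many boxes. Let $\mathcal G(u,Q)$ be the set of functions $\gamma:[-\ell,\ell]\to[-2\ell,2\ell]$ with $|\gamma'|\le1$ whose graph is part of a level line, with the superlevel set locally above it. We write $m_\gamma=\gamma'/\sqrt{1+\gamma'^2}$.

**Lemma 5.1.**

1. *The family $\mathcal G(u,Q)$ is totally ordered.*
2. *Every point of $\Omega$ has a neighbourhood in which the level lines are covered by the graphs of eight such families.*
3. *Suppose $(f-u)/\alpha=H+\xi$, with $H\in BV\cap L^\infty$ and $\xi$ continuous. Then each $m_\gamma$ is Lipschitz. Set $H_\gamma(s)=m_\gamma'(s)-\xi(s,\gamma(s))$. For $\gamma_1\le\dots\le\gamma_n$ in $\mathcal G(u,Q)$ and every open interval $I\subset(-\ell,\ell)$,*

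$$
\sum_{i<n}\int_I|H_{\gamma_{i+1}}-H_{\gamma_i}|\,ds\le|DH|(Q_I),\qquad Q_I=I\times(-3\ell,3\ell). \tag{5.2}
$$

*Proof.* (1) Let $\gamma,\tilde\gamma$ belong to levels $t\le\tilde t$. Near a common point both superlevel sets are supergraphs, and they are nested, so $\gamma\le\tilde\gamma$ there. Hence $\{\gamma>\tilde\gamma\}$ is both open and closed in $[-\ell,\ell]$.

(2) Choose $\ell$ and a rational $x_0$ such that the given point lies in the disc of radius $\ell/2$ about $x_0$, the disc of radius $4\ell$ lies in $\Omega$, and $3\ell\|f-u\|_\infty/\alpha\le\pi/8$. At a point of a level line in the smaller disc, the inner normal is within $\pi/8$ of the $y$-direction of one of the eight boxes centred at $x_0$. The tangent turns by at most $\pi/8$ over a length $3\ell$ in either direction. The line thus continues as the graph of an element of $\mathcal G(u,Q)$.

(3) For almost every $s$, the slice $H(s,\cdot)$ has bounded variation. Vary the graph to $\gamma\pm\tau\phi$ in (5.1), with $\phi\ge0$ smooth and compactly supported, and let $\tau\downarrow0$. This gives, in the sense of distributions,

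$$
H(s,\gamma(s)-)\le m_\gamma'(s)-\xi(s,\gamma(s))\le H(s,\gamma(s)+).
$$

In particular $m_\gamma$ is Lipschitz. Two ordered graphs have the same slope at interior points of contact, so their functions $H_\gamma$ agree almost everywhere on the contact set. Consequently, for almost every $s$, the sum $\sum_i|H_{\gamma_{i+1}}(s)-H_{\gamma_i}(s)|$ is at most the variation of $H(s,\cdot)$ on $(-3\ell,3\ell)$. Integration gives (5.2). ∎

### 5.2. Construction of the noise

For a box $Q$ and numbers $K\ge1$, $\theta>0$, let $\mathcal O(Q,K,\theta)$ be the set of $\eta\in C(\overline\Omega)$ with the following property. Whenever $g\in BV\cap L^\infty$ and $\alpha\in[1/K,K]$, and the TV reconstruction $u$ of $g+\eta$ satisfies

$$
\|g-u\|_\infty+\|D(g-u)\|_{\mathcal M}\le K,
$$

the graphs of $\mathcal G(u,Q)$ lie in a closed set of area at most $\theta$.

**Lemma 5.2.** *The interior of $\mathcal O(Q,K,\theta)$ is dense in $C(\overline\Omega)$.*

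*Proof.* Fix $\eta_0\in C^\infty(\mathbb R^2)$ and $0<a\le1$. We shall find an interior point within distance $a$ of $\eta_0$. The construction has three parameters $b$, $M$ and $h$, chosen in this order at the end. Constants $C$ depend only on $\Omega,Q,K,\eta_0$. Constants in $O(\cdot)$ may also depend on $a,b,M$, but not on $h,g,\alpha$ or the level lines. We always assume $h$ small.

*Step 1: the walls.* For every $M$ there is $A\in C_c(\mathbb R;\mathbb C)$ with $|A|\le1$ such that

$$
\hat A(p):=\int_{\mathbb R}A(x)\exp(2\pi\mathrm ipx)\,dx\quad\text{satisfies}\quad|\hat A(p)|\ge M\ \text{ for }|p|\le1 .
$$

Indeed, let $c=S^{-2}+\mathrm iS^{-1}$. The transform of $\exp(-\pi cx^2)$ is $c^{-1/2}\exp(-\pi p^2/c)$. We have $0<\operatorname{Re}(1/c)\le1$, and $|c|\to0$ as $S\to\infty$. It remains to take $S$ large and cut off the tails.

Let $\operatorname{supp}A\subset[-N,N]$. Divide $[-\ell,\ell]$ into equal intervals of length $b$, with interior division points $s_j$, and define

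$$
\omega(s,y)=a\sum_j\operatorname{Re}\Big[A\Big(\frac{s-s_j}h\Big)\exp(2\pi\mathrm iy/h)\Big].
$$

The *walls* $W_j=(s_j-Nh,s_j+Nh)$ are disjoint, so $\|\omega\|_\infty\le a$. The components of their complement in $[-\ell,\ell]$ will be called *quiet intervals*. Their lengths lie between $b/2$ and $b$.

We claim that $\eta=\eta_0+\omega+\zeta$ belongs to $\mathcal O(Q,K,\theta)$ for every continuous $\zeta$ with $\|\zeta\|_\infty\le h^2$. Let $g,\alpha,u$ be as in the definition of that set, and write $\mathcal G=\mathcal G(u,Q)$. We apply Lemma 5.1 with

$$
H=(g-u+\eta_0)/\alpha,\qquad\xi=(\omega+\zeta)/\alpha .
$$

Then $\|H\|_\infty+\|DH\|_{\mathcal M}\le C$, and $|m_\gamma'|+|\gamma''|\le C$ for all $\gamma\in\mathcal G$. On $W_j$, each $\gamma$ is thus within $O(h^2)$ of its tangent at $s_j$. It follows that

$$
\int_{W_j}\omega(s,\gamma(s))\,ds=ah\operatorname{Re}\big[\hat A(\gamma'(s_j))\exp(2\pi\mathrm i\gamma(s_j)/h)\big]+O(h^2). \tag{5.3}
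$$

*Step 2: estimates for ordered pairs.* A *chain* is a collection of at most $30\ell/h$ pairs in $\mathcal G$ with

$$
\gamma_1\le\tilde\gamma_1\le\gamma_2\le\tilde\gamma_2\le\cdots .
$$

Write $\Delta\gamma_i=\tilde\gamma_i-\gamma_i$ and $\Delta m_i=m_{\tilde\gamma_i}-m_{\gamma_i}$. Then $\sum_i\Delta\gamma_i\le4\ell$ pointwise. Since all slopes lie in $[-1,1]$, we also have $|\Delta m_i|\le|\Delta\gamma_i'|\le3|\Delta m_i|$.

Let $I$ be a quiet interval with endpoints $s',s''$, and put $\epsilon_i=\int_I|\Delta m_i'|$. As $\omega=0$ over $I$, inequality (5.2) gives

$$
\sum_i\epsilon_i\le|DH|(Q_I)+O(h). \tag{5.4}
$$

The mean value theorem for $\Delta\gamma_i$, followed by integration, yields

$$
\max_I|\Delta m_i|\le\frac2b\big(\Delta\gamma_i(s')+\Delta\gamma_i(s'')\big)+\epsilon_i,\qquad
\max_I\Delta\gamma_i\le7\big(\Delta\gamma_i(s')+\Delta\gamma_i(s'')\big)+3b\epsilon_i . \tag{5.5}
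$$

We sum the first inequality over the chain on both sides of a wall, and then use $|\Delta m_i'|\le C$ inside the wall. This gives

$$
\sum_i|\Delta m_i(s_j\pm Nh)|\le\frac Cb,\qquad\sum_i\sup_{W_j}|\Delta\gamma_i'|=O(1). \tag{5.6}
$$

*Step 3: the level lines cross each wall in a small set.* Fix $j$ and let

$$
\mathcal G_k=\{\gamma\in\mathcal G:\ kh\le\gamma(s_j)<(k+1)h\},\qquad k\in\mathbb Z .
$$

At most $5\ell/h$ of these sets are non-empty. In each non-empty one choose $\gamma_k$, and set

$$
c_k(y)=\cos\big(2\pi y/h+\arg\hat A(\gamma_k'(s_j))\big),\qquad q_k=\sup_{\gamma\in\mathcal G_k}\big|c_k(\gamma(s_j))-c_k(\gamma_k(s_j))\big| .
$$

Choose $\tilde\gamma_k\in\mathcal G_k$ that attains at least half of this supremum. By Lemma 5.1(1), the pairs $\{\gamma_k,\tilde\gamma_k\}$, each put in increasing order, form a chain. Since $\hat A$ is Lipschitz, (5.3) gives

$$
\Big|\int_{W_j}\big(\omega(s,\tilde\gamma_k)-\omega(s,\gamma_k)\big)\,ds\Big|\ge\tfrac12aMh\,q_k-O\big(h|\Delta\gamma_k'(s_j)|\big)-O(h^2).
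$$

By (5.6), the error terms sum to $O(h)$. On the other hand, integrate $m_\gamma'=H_\gamma+\xi(s,\gamma)$ across the wall for both members of each pair. By (5.2), (5.6) and $\alpha\le K$, the left-hand sides sum to at most $C/b+O(h)$. Hence

$$
h\sum_kq_k\le\frac C{abM}.
$$

Within one period, the set $\{y:|c_k(y)-c_k(\gamma_k(s_j))|\le q_k\}$ consists of at most three intervals, of total length at most $Ch\sqrt{q_k}$. By the Cauchy–Schwarz inequality, $\{\gamma(s_j):\gamma\in\mathcal G\}$ is therefore covered by at most $15\ell/h$ disjoint intervals of total length at most

$$
\vartheta:=C(abM)^{-1/2}.
$$

*Step 4: the area between two walls.* Let $I$ be the quiet interval between $W_j$ and $W_{j+1}$. Divide $\mathcal G$ into classes according to the covering intervals that contain $\gamma(s_j)$ and $\gamma(s_{j+1})$. Both intervals depend monotonically on $\gamma$. The classes are thus consecutive blocks in the order of $\mathcal G$, and there are at most $30\ell/h$ of them.

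Each class is totally ordered and uniformly Lipschitz. It therefore contains $\gamma_i\le\tilde\gamma_i$ such that all its members lie between $\gamma_i-h^2$ and $\tilde\gamma_i+h^2$. These pairs form a chain.

The intervals $[\gamma_i(s_j),\tilde\gamma_i(s_j)]$ have disjoint interiors and lie in the cover from Step 3. Hence $\sum_i\Delta\gamma_i(s_j)\le\vartheta$, and likewise at $s_{j+1}$. By (5.6), the sums at the endpoints of $I$ are at most $\vartheta+O(h)$. By (5.4) and (5.5), the graphs over $I$ are then covered by finitely many closed bands of total area at most

$$
14b\vartheta+3b^2|DH|(Q_I)+O(h).
$$

The parts of $\overline Q$ over the walls and over the two outermost quiet intervals have area at most $Cb+O(h)$. Altogether, the graphs of $\mathcal G$ lie in a closed set of area at most

$$
Cb+C(abM)^{-1/2}+O(h).
$$

This is below $\theta$ if we take first $b$ small, then $M$ large, and finally $h$ small. ∎

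**Theorem 5.1.** *There is a dense $G_\delta$ set $\mathcal N\subset C(\overline\Omega)$, depending only on $\Omega$, with the following property. Let $\eta\in\mathcal N$, $f_0\in BV\cap L^\infty$ and $\delta,\alpha,\beta>0$. If $(u,w)$ is a TV or ICTV minimiser for the datum $f_0+\delta\eta$, then $Du-w$ vanishes on an open set of full measure. In particular $\nabla u=w$ almost everywhere.*

*Proof.* Let $\mathcal N$ be the intersection of the interiors of $\mathcal O(Q,K,1/n)$ over all boxes $Q$ and all $K,n\in\mathbb N$. It is a dense $G_\delta$ set by Lemma 5.2 and Baire's theorem.

Consider TV first. Dividing the datum, the weight and the solution by $\delta$, we may assume $\delta=1$. The conditions in the definition of $\mathcal O(Q,K,1/n)$ hold with $g=f_0$ for all large $K$. For every box, the graphs of $\mathcal G(u,Q)$ thus lie in a closed null set. By Lemma 5.1(2), the closure in $\Omega$ of the union of the level lines is a null set. Outside it $Du=0$, by the coarea formula.

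For ICTV write $w=\nabla v$. The embedding $W^{2,1}(\Omega)\subset L^\infty(\Omega)$ holds in the plane [2, Theorem 4.12], and by smooth approximation it shows that $v$ is bounded. With $v$ held fixed, $u-v$ is the TV reconstruction of $(f_0-v)+\delta\eta$. Since $f_0-v\in BV\cap L^\infty$, the first part applies to $u-v$. ∎

## 6. Comparison of the regularisers

### 6.1. The value of the learning problem

Following the distinction in [16] between individual and batch learning, we define the worst-case values

$$
V_R^{\rm ind}(\delta)=\sup_{\|\eta\|_\infty\le\delta}\ \inf_{\alpha,\beta>0}F\big(u_{\alpha,\beta}(f_0+\eta)\big),\qquad
V_R^{\rm batch}(\delta)=\inf_{\alpha,\beta>0}\ \sup_{\|\eta\|_\infty\le\delta}F\big(u_{\alpha,\beta}(f_0+\eta)\big).
$$

Learning is *consistent* at $f_0$ if the value tends to zero with $\delta$. We also consider the Huberised cost

$$
F_\gamma(u)=\int_\Omega\mathsf h_\gamma(|\nabla e|)\,dx+\|D^se\|_{\mathcal M},
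$$

where now $\gamma>0$ is a fixed number, $\mathsf h_\gamma(x)=\gamma x^2/2$ for $x\le1/\gamma$, and $\mathsf h_\gamma(x)=x-1/(2\gamma)$ otherwise.

**Theorem 6.1.** *Let $f_0\in\mathcal A$, let $R$ be TV, ICTV or TGV², and write $d=d_R(f_0)$.*

1. *For every admissible parameter rule,*
$$
\lim_{\delta\to0}\ \sup_{\|\eta\|_\infty\le\delta}F\big(u_{\alpha,\beta}(f_0+\eta)\big)=2d .
$$
2. *For every $\eta\in\mathcal N$ and all $\delta,\alpha,\beta>0$, we have $F(u_{\alpha,\beta}(f_0+\delta\eta))\ge d$.*
3. *We have $d\le V_R^{\rm ind}(\delta)\le V_R^{\rm batch}(\delta)\le2d+o(1)$. Both forms of learning are consistent at $f_0$ if and only if $d=0$. The same equivalence holds for $F_\gamma$.*

*Proof.* The upper bounds follow from Theorem 4.1. The lower bounds are trivial for TGV², so let $R$ be TV or ICTV. For the datum $f_0+\delta\eta$ with $\eta\in\mathcal N$, Theorem 5.1 shows that the measure $\mu$ in (4.1) is singular. Hence

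$$
F(u)=\|\mu\|_{\mathcal M}+\|w-\nabla f_0\|_1,\qquad\|\nabla e\|_1=\|w-\nabla f_0\|_1\ge d .
$$

This proves (2). Now fix $\eta\in\mathcal N$ with $\|\eta\|_\infty\le1$. Under an admissible rule, (4.4) gives $\|\mu\|_{\mathcal M}\ge d-o(1)$. Thus $F(u)\ge2d-o(1)$, which proves (1).

The inequalities in (3) follow from (1) and (2). Finally, $F_\gamma\le F$, while for the data in (2) Jensen's inequality gives $F_\gamma(u)\ge|\Omega|\,\mathsf h_\gamma(d/|\Omega|)$. ∎

### 6.2. The images that each regulariser can learn

**Theorem 6.2.** *Let $f_0\in\mathcal A$. Learning with the cost $F$ or $F_\gamma$ is consistent at $f_0$*

- *for TV, if and only if $\nabla f_0=0$ almost everywhere;*
- *for ICTV, if and only if $f_0=v+g$ with $v\in W^{1,1}(\Omega)$ and $\nabla g=0$ almost everywhere;*
- *for TGV², always.*

*Suppose moreover that, in some open set $O\subset\Omega$, the measure $D^sf_0$ is carried by a connected open piece $\Gamma\cap O$ of an arc. If $f_0^+-f_0^-$ is not constant on this piece, then $d_{\rm ICTV}(f_0)>0$.*

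*Proof.* The statements on TV and TGV² follow directly from Theorem 6.1. Since $C^\infty(\overline\Omega)$ is dense in $W^{1,1}(\Omega)$,

$$
d_{\rm ICTV}(f_0)=\inf_{v\in W^{1,1}}\|\nabla f_0-\nabla v\|_1 .
$$

Gradients form a closed subspace of $L^1$, by Poincaré's inequality. This gives the statement on ICTV and completes the proof of (1.3).

Let $\phi$ be 1-Lipschitz with compact support in $\Omega$. The field $\nabla^\perp\phi=(\partial_2\phi,-\partial_1\phi)$ annihilates gradients, so

$$
d_{\rm ICTV}(f_0)\ge\Big|\int_\Omega\nabla f_0\cdot\nabla^\perp\phi\,dx\Big| . \tag{6.1}
$$

If $\phi\in C_c^1(O)$, then also $\int\nabla^\perp\phi\cdot dDf_0=0$. The right-hand side of (6.1) then equals $|\int_\Gamma(f_0^+-f_0^-)\,\partial_s\phi\,d\mathcal H^1|$. It vanishes for all such $\phi$ only if $f_0^+-f_0^-$ is constant on $\Gamma\cap O$. ∎

**Remark 6.1.** A ramp on a disc already separates the two second-order models. Let $\mathbb D$ be a disc centred at the origin with $2\mathbb D\Subset\Omega$, and let $f_0=(1+x_1)\chi_{\mathbb D}$. The function equal to $x_2$ on $\mathbb D$ and to zero outside $2\mathbb D$ has a 1-Lipschitz extension. By (6.1),

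$$
d_{\rm ICTV}(f_0)=d_{\rm TV}(f_0)=|\mathbb D| .
$$

For generic noise of any amplitude, optimally tuned ICTV thus has a cost of at least $|\mathbb D|$. By Theorem 4.2, the cost of TGV² is $O(\delta^{1/2})$ for every noise of amplitude $\delta$.

### 6.3. The choice of noise model and image class

Theorem 4.1 cannot be extended to all bounded BV images, nor to noise measured in $L^p$ with $p<\infty$, whatever method is used. To see this, take an uncountable family of images that is separable in the norm of the noise, and whose pairwise differences have total variation at least $c>0$. Suppose a method, which may depend on the noise level, is consistent at each member. Each member then has some $n$ for which the worst-case cost at noise level $1/n$ is below $c/2$. Two members with the same $n$ must be more than $1/n$ apart in the norm of the noise, since otherwise one is a possible datum for the other. By separability the family is countable, a contradiction.

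For $L^p$ noise, this argument applies to the translates of the indicator function of a disc. For uniform noise, it applies to the distribution functions, in the variable $x_1$, of the mutually singular Bernoulli measures on a Cantor set.

## Conclusion and Outlook

With the total variation cost, the three regularisers are separated exactly by the defects $0=d_{\rm TGV}\le d_{\rm ICTV}\le d_{\rm TV}$. One parameter rule makes TGV² recover both the gradient and the jumps of every image in $\mathcal A$, at the optimal rate for piecewise smooth images. ICTV fails whenever $\nabla f_0$ is not a distributional gradient, and no tuning repairs this. The result gives a precise reason for the residual staircasing of ICTV reported in [8, 16].

Our analysis concerns the continuous models, and it does not address the small average advantage of ICTV on the discrete photographs of [16]. The lower bounds are proved for generic continuous noise, not for Gaussian pixel noise. An extension to higher dimensions would need a substitute for the embedding $BD\subset L^2$ used in the trace estimate.
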